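# A Sharp Local-to-Global Bound and All Possible Solution Sets in Minimum Error Entropy Estimation with a Finite-Valued Observation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen and Principe proved that generalized uniformly dominated (GUD) conditional densities admit an explicit minimum error entropy (MEE) estimator, whose error entropy equals a rearrangement lower bound. They also showed that unbiased MEE estimators need not be unique. We study how far both results extend, for Shannon entropy and an observation with $N$ values. (1) Suppose only that every $k\ge2$ of the conditional densities are GUD. We prove that the worst-case excess of the minimum error entropy over the rearrangement bound is $\log\frac{N}{k+\log N}+O(1)$ in every dimension, and we find it up to $o(1)$ when $k=o(N)$. For fixed $k$ it is $\log N-\log\log N-1+o(1)$. (2) We prove that every nonempty compact set of unbiased estimators is exactly the set of unbiased MEE estimators of some model with finite conditional entropies, and that no other set is.

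**Keywords:** minimum error entropy estimation; dominant alignment; rearrangement; local-to-global principle; non-uniqueness

**MSC Codes:** 62B10; 94A17

## 1. Introduction

Entropy measures how dispersed a distribution is, and so it can serve as a risk in estimation. Let $X\in\mathbb R^n$ be a parameter and $Y$ an observation. An MEE estimator is a function $g$ that minimizes the Shannon entropy $H(X-g(Y))$.

In this paper a *model* consists of a prior $w_y=\Pr(Y=y)>0$ on $[N]=\{1,\dots,N\}$ and conditional densities $p_y=p(\cdot\,|\,y)$ with $\int p_y|\log p_y|<\infty$. Logarithms are natural. The error has density

$$p^g(x)=\sum_y w_y\,p_y(x+g(y)),\tag{1}$$

so the task is to translate $N$ densities until their mixture has the least entropy.

The criterion goes back to Weidemann and Stear [1], who related it to the mutual information between error and observation. Janžura et al. [2] showed that the conditional median is optimal for finite mixtures of symmetric unimodal densities. Otáhal [3] treated isotropic densities in $\mathbb R^n$ and showed by example that isotropy cannot simply be dropped. Chen and Geman [4] used rearrangements to allow an arbitrary observation, and Chen et al. [5] carried this over to Rényi entropy. Chen and Principe [6] replaced symmetry and unimodality by the more general GUD condition. On uniqueness, Chen et al. [7] found singular models with many unbiased solutions, and [6] gives nonsingular models with at least two solutions and with an interval of solutions. Fan et al. [8] described the minimizers of a heteroskedastic example under quadratic Rényi entropy.

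The present work has two parts. The first concerns the hypothesis of the theorem in [6]. Symmetry and unimodality can be checked one density at a time, whereas GUD involves all the densities together. In important cases it is enough to check pairs (Example 1 below). It is therefore natural to ask how much of the theorem survives if only every $k$ densities are GUD. Splitting $[N]$ into blocks shows that at most $\log\lceil N/k\rceil$ is lost, and we know of no earlier bound beyond this one. We construct smooth models that lose almost this much, and an estimator that matches the construction. The question resembles local versus global satisfiability [9], but we use no results from that area. The second part determines all the sets that can occur as the set of unbiased MEE estimators.

Section 2 contains the local-to-global theorem, Section 3 describes the solution sets, and Section 4 concludes.

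## 2. Minimum Error Entropy for Locally Dominated Conditional Distributions

We write $\lambda$ for Lebesgue measure. The decreasing rearrangement of an integrable $f\ge0$ is $f^*(v)=\inf\{a>0:\lambda\{f>a\}\le v\}$, $v>0$, and we put $f^*(\infty)=0$.

**Definition 1** [6]: Nonnegative integrable functions $f_t$ are *uniformly dominated* if, for each $\varepsilon\ge0$, a single set $D_\varepsilon$ maximizes every $\int_D f_t$ among sets $D$ of volume $\varepsilon$. They are *GUD* if the translates $f_t(\cdot+\pi(t))$ are uniformly dominated for some $\pi$, called a *dominant alignment*.

**Definition 2:** A model is *$k$-wise GUD* if every $k$ of its conditional densities are GUD. The alignment may depend on the chosen densities.

**Definition 3:** Let $m=\sum_y w_yp_y^*$. The *gap* of a model is

$$\Gamma=\inf_g H(X-g(Y))-H(m).\tag{2}$$

We denote by $\Delta_n(N,k)$ the supremum of $\Gamma$ over all $k$-wise GUD models with $X\in\mathbb R^n$ and $Y\in[N]$.

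**Remark 1:** The proofs in [4,6] rest on the rearrangement bound $\Gamma\ge0$, and the theorem of [6] gives $\Gamma=0$ for GUD models. The converse also holds (Proposition 1). Thus a model is $k$-wise GUD exactly when the bound is attained whenever $Y$ is restricted to $k$ values.

**Theorem 1:** Let $n\ge1$ and $2\le k\le N$.

(a) For an absolute constant $C$,
$$-1\le\Delta_n(N,k)-\log\frac{N}{k+\log N}\le C .$$

(b) If $N\to\infty$ and $k/\log N\to\kappa\in[0,\infty)$, then
$$\Delta_n(N,k)=\log N-\log\log N+c(\kappa)+o(1),$$
where
$$c(\kappa)=\max_{x>0}\big\{\log x-x-E\log(1+\mathrm{Poisson}(\kappa x))\big\}.$$
In particular, $c(0)=-1$.

(c) If $k/\log N\to\infty$ and $k/N\to0$, then $\Delta_n(N,k)=\log(N/k)+o(1)$.

The error terms are uniform in $n$. The lower bounds already hold for uniform $Y$ and compactly supported $C^\infty$ densities.

**Remark 2:** Every model has $\Gamma\le\log N$. By (b), requiring all pairs to be GUD improves this bound by only $\log\log N+1+o(1)$. Requiring all subfamilies of size $o(\log N)$ to be GUD gives no further improvement, up to $o(1)$.

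**Proof of Theorem 1:** We first collect standard facts in Lemma 1 and Proposition 1. The substance is the construction in Proposition 2 and the estimator in Proposition 3.

Call $\rho:\mathbb R^n\to[0,\infty]$ a *rank function* if it maps $\lambda$ on $\{\rho<\infty\}$ to Lebesgue measure on an interval $(0,\omega)$, where $\omega\le\infty$.

**Lemma 1:** For finitely many nonnegative integrable functions $f_t$, the following are equivalent:

(i) they are uniformly dominated;

(ii) the sets $\{f_t>a\}$, over all $t$ and all $a>0$, are totally ordered by inclusion up to null sets;

(iii) there is a rank function $\rho$ with $f_t=f_t^*\circ\rho$ a.e. for every $t$.

In this case $(\sum c_tf_t)^*=\sum c_tf_t^*$ for all $c_t\ge0$, and $\rho$ serves for these combinations too.

**Proof of Lemma 1:** Assume (i). Let $A=\{f_s>a\}$ and $B=\{f_t>b\}$, with $\lambda(A)\le\lambda(B)$. Up to null sets, $A$ is the only set of its volume that maximizes $\int f_s$. Hence it also maximizes $\int f_t$. If $\lambda(A\setminus B)>0$, exchanging $A\setminus B$ for an equally large part of $B\setminus A$ would increase $\int f_t$. This proves (ii).

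Assume (ii). After a change on a null set, the superlevel sets with rational $a$ are exactly nested. Then $f_s(x)>f_s(x')$ implies $f_t(x)\ge f_t(x')$ for all $t$, and so $F(x)>F(x')$ for $F=\sum f_t$. Following Ryff [10], put

$$\rho(x)=\lambda\{F>F(x)\}+\lambda\{x':F(x')=F(x),\ x_1'<x_1\}$$

on $\{F>0\}$, and $\rho=\infty$ elsewhere. This is a rank function, and $F(x)>F(x')$ implies $\rho(x)\le\rho(x')$. Each $A=\{f_s>a\}$ therefore equals $\{\rho<\lambda(A)\}$ a.e., which proves (iii).

Given (iii), take $D_\varepsilon=\{\rho<\varepsilon\}$, enlarged arbitrarily to volume $\varepsilon$ if $\varepsilon>\omega$. This proves (i). The last assertion follows from (iii).

Q.E.D. (*Lemma 1*)

For $a\in[0,\infty)^N$ let $|a|=\sum a_y$ and $\Psi(a)=|a|\log|a|-\sum a_y\log a_y$. Then $0\le\Psi(a)\le|a|\log N$, so all mixtures below have finite entropy. Put

$$\Phi(g)=\int\Psi\big((w_yp_y(x+g(y)))_y\big)\,dx=H(Y\,|\,X-g(Y)).$$

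If $V$ has density $p_y^*$ given $Y=y$, then

$$H(X-g(Y))-H(m)=I(Y;X-g(Y))-I(Y;V),\qquad I(Y;X-g(Y))=H(Y)-\Phi(g).\tag{3}$$

**Proposition 1:** (a) $H(X-g(Y))\ge H(m)$, with equality exactly when $g$ is a dominant alignment.

(b) $\Phi$ is continuous in $g$. It is also continuous in $(w_yp_y)_y\in L^1$, uniformly in $g$.

(c) Every sequence with $g_i(1)=0$ and $\Phi(g_i)\to\sup\Phi$ is bounded. Hence the MEE estimators with $g(1)=0$ form a nonempty compact set.

**Proof of Proposition 1:** (a) As in [4,6], the set $A=\{p^g>t\}$ gives

$$\int(p^g-t)_+\le\int_0^{\lambda(A)}m-t\lambda(A)\le\int(m-t)_+ .$$

The identity $a\log a=a+\int_0^\infty[(a-t)_+-a1_{t<1}]\,dt/t$ yields

$$H(p^g)-H(m)=\int_0^\infty\Big[\int(m-t)_+-\int(p^g-t)_+\Big]\frac{dt}t\ge0 .$$

Equality holds exactly when $(p^g)^*=m$. In that case a set of volume $\varepsilon$ that maximizes $\int p^g$ has mass $\sum w_y\int_0^\varepsilon p_y^*$, so it maximizes the integral of every $p_y(\cdot+g(y))$. The converse follows from Lemma 1.

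(b) The function $\Psi$ is continuous and homogeneous of degree one. So for each $\varepsilon>0$ there is $C_\varepsilon$ with $|\Psi(a)-\Psi(b)|\le\varepsilon(|a|+|b|)+C_\varepsilon\|a-b\|_1$. Both claims follow.

(c) Suppose the sequence is unbounded. Along a subsequence, each difference $g_i(y)-g_i(y')$ converges or tends to infinity. This splits $[N]$ into $r\ge2$ classes. The limiting relative shifts in class $\ell$ define a vector function $a^\ell(x)$, whose coordinates outside that class vanish. We have $\sup\Phi=\sum_\ell\int\Psi(a^\ell)$; this is clear for compactly supported densities and follows from (b) in general. On the other hand,

$$\Psi\Big(\sum_\ell a^\ell\Big)=\sum_\ell\Psi(a^\ell)+\Psi(|a^1|,\dots,|a^r|).$$

Translating the classes so that two of them overlap makes the integral of the last term positive. This is a contradiction.

Q.E.D. (*Proposition 1*)

**Proposition 2:** For $0<\delta<1$ let $\psi(d)=E\log(1+\mathrm{Bin}(d,\delta))$. Then

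$$\Delta_n(N,k)\ge(1-\delta)\big(\log N-\psi(k)\big)-\log\frac1\delta ,\tag{4}$$

even among models with uniform $Y$ and compactly supported $C^\infty$ densities.

**Proof of Proposition 2:** We construct a model on a lattice, in which each $k$-set has its own alignment, and then embed it in $\mathbb R^n$.

*Step 1: an information inequality.* Let $\mathcal R$ be the family of $k$-subsets of $[N]$. Let $\Lambda$ be the integer lattice with one coordinate for each pair $(z,R)$ with $z\in R\in\mathcal R$, and one spare coordinate. Write $e_{z,R}$ for the unit vectors.

For $u\in\Lambda$, the *block* $u^z\in\mathbb Z^{\mathcal R}$ has entry $u(z,R)$ at each $R\ni z$, and entry $0$ at each $R\not\ni z$. Let $\sigma(u^z)$ be the sum of its entries.

Let $Y$ be uniform on $[N]$. Let the random set $S$ contain $Y$, and contain each other element independently with probability $\delta$. Given $g:[N]\to\Lambda$, write $g_y^z$ for the blocks of $g(y)$ and define

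$$U(y)=\Big(\sum_zg_y^z,\ \big(\sigma(g_y^z)-1_{z=y}\big)_{z\in[N]}\Big),\qquad O_z=\begin{cases}*&z\in S,\\ g_Y^z&z\notin S.\end{cases}$$

Put $U=U(Y)$ and $O=(O_1,\dots,O_N)$.

**Lemma 2:** For every $g:[N]\to\Lambda$, we have $H(Y\,|\,U,O)\le\delta\log N+(1-\delta)\psi(k)$.

**Proof of Lemma 2:** Join distinct $y,y'\in[N]$ by an edge if $U(y)=U(y')$ and $g_y^z=g_{y'}^z$ for all $z\notin\{y,y'\}$. We claim that this graph has no cycle longer than $k$.

Let $\mathcal C$ be a cycle. It stays connected when any one vertex is deleted. So for each $z$, the block $g_y^z$ has the same value $\gamma^z$ for all $y\in\mathcal C\setminus\{z\}$. For $y\in\mathcal C$, put

$$a=g_y^y-\gamma^y=\sum_zg_y^z-\sum_z\gamma^z .$$

Since $U$ is constant on $\mathcal C$, the vector $a$ does not depend on $y$, and $\sigma(a)=1$. Choose $R$ at which $a$ is nonzero. The vector $g_y^y-\gamma^y$ vanishes at every set that does not contain $y$. Hence $\mathcal C\subset R$, proving the claim.

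By the Erdős–Gallai theorem [11], a graph on $N$ vertices with no cycle longer than $k\ge2$ has at most $k(N-1)/2$ edges. Our graph therefore has average degree at most $k$.

Next we estimate the information needed to restore the erased blocks. The chain-rule argument is in the spirit of the area theorem for erasure channels [12]. Let $F_z=(U,O_1,\dots,O_{z-1})$. Let $\nu_z(\cdot\,|\,F_z)$ be the law of $g_Y^z$ given $F_z$ and $Y\ne z$, chosen as any point mass when this condition has probability zero. Put

$$\alpha=\sum_z\Pr(Y\ne z)\,H(g_Y^z\,|\,F_z,\,Y\ne z).$$

Given $Y\ne z$, the event $z\in S$ has probability $\delta$ and is independent of $(Y,F_z)$. Thus

$$I(Y;O_z\,|\,F_z)\ge I(Y;O_z\,|\,F_z,1_{Y=z})=(1-\delta)\Pr(Y\ne z)\,H(g_Y^z\,|\,F_z,\,Y\ne z).$$

Summing over $z$ gives

$$(1-\delta)\alpha\le I(Y;O\,|\,U)\le\log N-H(Y\,|\,U,O).\tag{5}$$

Define $W=(W_z)_z$ by $W_z=g_Y^z$ for $z\ne Y$, and draw $W_Y$ afresh from $\nu_Y(\cdot\,|\,F_Y)$. Compare the law of $W$ given $(Y,U,O)$ with the following law, which depends only on $(U,O)$: coordinates $z\in S$ are drawn independently from $\nu_z(\cdot\,|\,F_z)$, and the others equal $O_z$. The factor at $z=Y$ cancels in the likelihood ratio. Hence

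$$I(Y;W\,|\,U,O)\le\sum_zE\big[-1_{z\in S\setminus\{Y\}}\log\nu_z(g_Y^z\,|\,F_z)\big]=\delta\alpha.\tag{6}$$

Any value $y'$ consistent with $(U,O,W)$ lies in $S$, has $U(y')=U$, and satisfies $g_{y'}^z=W_z$ for $z\ne y'$. So $y'$ is either $Y$ or a neighbor of $Y$ in $S$. Since $\psi$ is increasing and concave on the nonnegative integers,

$$H(Y\,|\,U,O,W)\le E\,\psi(\deg Y)\le\psi(k).\tag{7}$$

By (5)–(7), $H(Y|U,O)\le\frac{\delta}{1-\delta}\big(\log N-H(Y|U,O)\big)+\psi(k)$. Rearranging proves the lemma.

Q.E.D. (*Lemma 2*)

*Step 2: the lattice model.* List the nonempty subsets of $[N]$ as $S_1,S_2,\dots$. For $y\in S_j$, let $C_{j,y}$ be the set of $u\in\Lambda$ such that

$$u^z=0\ \ (z\notin S_j),\qquad\sum_zu^z=0,\qquad\sigma(u^z)=1_{z=y}-1_{z=\min S_j}\ \ (z\in[N]).\tag{8}$$

This set contains $e_{y,R}-e_{\min S_j,R}$ for any $R\supset\{y,\min S_j\}$. So for fixed $j$, the $C_{j,y}$ are cosets of one subgroup. That subgroup has positive rank because of the spare coordinate. From (8),

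$$C_{j,y}-e_{y,R}=C_{j,y'}-e_{y',R}\qquad(y,y'\in R\cap S_j).\tag{9}$$

Let $Q(r)=\{u\in\Lambda:\|u\|_\infty\le r\}$. For integers $M_0=0$ and $M_j\ge M_{j-1}+N+1$, define

$$A_{j,y}=Q(M_{j-1}+N+1+y)\ \cup\ \big(C_{j,y}\cap Q(M_j+y)\big),\qquad y\in S_j .$$

For each fixed $R$:

$$\text{the sets }A_{j,y}-e_{y,R},\ y\in R\cap S_j,\text{ increase in the lexicographic order of }(j,y).\tag{10}$$

For equal $j$, this follows from (9) and $\|e_{y',R}-e_{y,R}\|_\infty\le1$. For $j<j'$, it follows from $A_{j,y}\subset Q(M_j+N)$ and $Q(M_j+N+1)\subset A_{j',y'}$.

A fixed coset of a subgroup of rank $d\ge1$ has $(c+o(1))M^d$ points in $Q(M)$, where $c>0$ depends only on the subgroup. Given $0<\eta<1/4$, we can therefore choose $M_1,M_2,\dots$ successively so large that, for all $y,y'\in S_j$,

$$|A_{j,y}|\le(1+\eta)|A_{j,y'}|,\qquad|A_{j,y}\setminus C_{j,y}|\le\eta|A_{j,y}|,\qquad\sum_{i<j}\sum_{z\in S_i}|A_{i,z}|\le\eta|A_{j,y}|.\tag{11}$$

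Define $J$ by $S=S_J$. Given $(Y,J)$, let $T$ be uniform on $A_{J,Y}$.

Fix $g:[N]\to\Lambda$ and put $Z=T-g(Y)$. Let $\hat J$ be the least $i$ such that $Z\in A_{i,z}-g(z)$ for some $z\in S_i$. By (11), with probability at least $1-2\eta$ we have both $\hat J=J$ and $T\in C_{J,Y}$. On this event (8) gives

$$g_Y^z=-Z^z\ \ (z\notin S),\qquad\sum_zg_Y^z=-\sum_zZ^z,\qquad\sigma(g_Y^z)-1_{z=Y}=-\sigma(Z^z)-1_{z=\min S}.$$

So $(U,O)$ can be recovered from $Z$ with error probability at most $2\eta$. It takes at most $N2^N$ values. Let $H_b$ denote binary entropy. Fano's inequality and Lemma 2 give

$$I(Y;T-g(Y))\ge(1-\delta)(\log N-\psi(k))-H_b(2\eta)-2\eta\log(N2^N).\tag{12}$$

*Step 3: embedding in $\mathbb R^n$.* We use the familiar idea of a Freiman isomorphism [13]. Take an injective homomorphism $\varphi:\Lambda\to\mathbb R^n$, for example one that sends the unit vectors to rationally independent multiples of a fixed vector. Let $A=\bigcup A_{j,y}$. Choose $r>0$ such that $|\varphi(u)|>2Nr$ whenever $u\ne0$ is a sum of at most $N$ elements of $A-A$.

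Inside $[(1+\eta)^{-1/n}r,\,r]$ choose disjoint nondegenerate intervals $[r_{j,y},r'_{j,y}]$, increasing in the lexicographic order of $(j,y)$. Let $\xi_{j,y}$ be a smooth, radial, radially nonincreasing density that is constant for $|x|\le r_{j,y}$ and zero for $|x|\ge r'_{j,y}$.

Define $X=\varphi(T)+\xi$, where $\xi$ has density $\xi_{J,Y}$ given $(Y,J,T)$. Then

$$p_y=\sum_{j:\,y\in S_j}\Pr(J=j\,|\,Y=y)\,f_{j,y},\qquad f_{j,y}(x)=\frac1{|A_{j,y}|}\sum_{a\in A_{j,y}}\xi_{j,y}(x-\varphi(a)).$$

The bumps in $f_{j,y}$ are disjoint. Each nonempty superlevel set of $f_{j,y}$ is therefore $\varphi(A_{j,y})$ plus a ball with radius in $[r_{j,y},r'_{j,y}]$.

By (10), for each $R$ the functions $f_{j,y}(\cdot+\varphi(e_{y,R}))$ with $y\in R\cap S_j$ satisfy Lemma 1(ii). Hence $\pi(y)=\varphi(e_{y,R})$ is a dominant alignment of $\{p_y:y\in R\}$, and the model is $k$-wise GUD.

Lemma 1 also shows that $V$ in (3) can be drawn from $f^*_{J,Y}$ given $(Y,J)$. By (11) and the choice of radii, for fixed $j$ every $f^*_{j,y}$ is at most $(1+\eta)^2$ times one common uniform density. So $I(Y;V|J)\le2\log(1+\eta)$. Comparing the law of $S$ given $Y$ with the product Bernoulli$(\delta)$ law gives $I(Y;J)\le\log(1/\delta)$. Thus

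$$I(Y;V)\le\log(1/\delta)+2\log(1+\eta).\tag{13}$$

Finally, let $g:[N]\to\mathbb R^n$ be arbitrary. For all $y,y'\in[N]$ and $a,a'\in A$ with

$$|\varphi(a)-g(y)-\varphi(a')+g(y')|\le2r,$$

draw an edge from $y$ to $y'$ labeled $a-a'$. Loops and multiple edges are allowed. Around a closed walk of at most $N$ edges, the labels sum to some $u$ with $|\varphi(u)|\le2Nr$, and so $u=0$. Summing labels along a spanning forest now produces $\tilde g:[N]\to\Lambda$ with $\tilde g(y)-\tilde g(y')=a-a'$ on every edge.

Two outcomes of $(Y,T)$ that can produce the same value of $X-g(Y)$ are joined by such an edge. Therefore $T-\tilde g(Y)$ is a function of $X-g(Y)$, and the bound (12) holds for $I(Y;X-g(Y))$ as well. Subtract (13), use (3), and let $\eta\to0$ to obtain (4).

Q.E.D. (*Proposition 2*)

For the upper bound, partition $[N]$ uniformly at random into blocks of size $k-1$, with one smaller block if necessary. For a fixed set of $s\ge1$ elements, let $\Xi_s$ count the other elements of the set that share a block with a given one. Put $G(s)=\log s-E\log(1+\Xi_s)$ and $G(0)=0$. Thus $G(s)$ is the entropy of the block containing a uniform element of the set, averaged over partitions.

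**Proposition 3:** We have $\Delta_n(N,k)\le\log\lceil N/k\rceil$. Moreover, for every $K\ge2$,

$$\Delta_n(N,k)\le\max_{0\le s\le N}\Big\{\frac{2s}N\log K+\Big(1-\frac sN\Big)G(s)\Big\}+H_b\Big(\frac1K\Big)+\frac{\log N}K-\log\Big(1-\frac1K\Big).\tag{14}$$

**Proof of Proposition 3:** Consider any partition of $[N]$ into GUD blocks, and write $B(y)$ for the block of $y$. Let $g$ be a dominant alignment on each block $B$, with rank function $\rho_B$. Put $Z=X-g(Y)$ and $V=\rho_{B(Y)}(Z)$.

Given $Y=y$, the variable $V$ has density $p_y^*$. So the law of $(Y,V)$ does not depend on the partition or on the alignments. Keeping only the terms of (1) that belong to $B(Y)$, we get almost surely

$$p^g(Z)\ge m(V)\,P(B(Y)\,|\,V),\tag{15}$$

where $P(B|v)=\Pr(Y\in B\,|\,V=v)$. Hence $H(Z)-H(m)\le H(B(Y)|V)$. Blocks of size at most $k$ give the first bound.

For (14), use the random partition, together with an independent uniform element $y_0\in[N]$. Each set $B\cup\{y_0\}$ is GUD. Choose its dominant alignment to vanish at $y_0$, use that alignment as $g$ on $B$, and let $\rho_B$ be a rank function for the aligned family including $p_{y_0}$.

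Let $\rho_0$ be a rank function for $p_{y_0}$ alone. Define

$$q(x)=\frac1K\,m\Big(\frac{\rho_0(x)}K\Big),\qquad S(v)=\{y:p_y^*(Kv)<p_y^*(v)\}.$$

Then $\int q\le1$. Almost surely, $p_{y_0}^*(\rho_0(Z))=p_{y_0}(Z)=p_{y_0}^*(V)$. If $y_0\in S(V)$, this forces $\rho_0(Z)<KV$, and hence $q(Z)\ge m(V)/K$.

Apply Gibbs' inequality with the sub-probability density $(1-1/K)p^g+q/K$. Use its second term when $y_0\in S(V)$, and use (15) otherwise. This gives

$$H(Z)-H(m)\le E\Big[2\cdot1_{y_0\in S(V)}\log K-1_{y_0\notin S(V)}\log P(B(Y)|V)\Big]-\log\Big(1-\frac1K\Big).\tag{16}$$

Let $\theta(v)=\Pr(Y\notin S(v)\,|\,V=v)$. Then

$$E\,\theta(V)\le\sum_yw_y\int_0^\infty p_y^*(Kv)\,dv=\frac1K,$$

and

$$H(B(Y)\,|\,V=v)\le H_b(\theta(v))+\theta(v)\log N+(1-\theta(v))\,H\big(B(Y)\,|\,V=v,\,Y\in S(v)\big).$$

Averaged over partitions, the last entropy is a concave symmetric function of a probability vector on $S(v)$. It is therefore largest at the uniform vector, where it equals $G(|S(v)|)$.

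Now average (16) over $y_0$ and the partition. For each $v$, the event $y_0\in S(v)$ has probability $|S(v)|/N$ and is independent of the partition. Jensen's inequality gives $E\,H_b(\theta(V))\le H_b(1/K)$. So the average is at most the right side of (14), and some choice of $y_0$ and partition does at least as well.

Q.E.D. (*Proposition 3*)

We can now finish the proof. Write $L=\log N$.

For (b), take $\delta=x/L$ in (4). The binomial law converges to $\mathrm{Poisson}(\kappa x)$ and has bounded mean, so

$$\Delta_n(N,k)\ge\log(N/L)+\log x-x-E\log(1+\mathrm{Poisson}(\kappa x))+o(1).$$

Maximizing over $x$ gives the lower bound.

For the upper bound take $K=L^2$ in (14). The terms outside the maximum are $o(1)$, and $s=0$ contributes $0$. For $s\ge1$ put $x=sL/N$. The expression in braces, minus $\log(N/L)$, equals

$$-x\Big(1-\frac{5\log L}L\Big)+\Big(1-\frac xL\Big)\big(\log x-E\log(1+\Xi_s)\big).\tag{17}$$

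Take a maximizing $s$, and pass to a subsequence along which $x\to x_0\in[0,\infty]$. If $x_0$ is $0$ or $\infty$, then (17) tends to $-\infty$.

Otherwise, a given element lies in a full block with probability tending to one. On that event $\Xi_s$ is hypergeometric, with $k-2$ draws and success fraction $(s-1)/(N-1)\sim x_0/L$. Hence $\Xi_s$ converges in law to $\mathrm{Poisson}(\kappa x_0)$. By Fatou's lemma the upper limit of (17) is at most $c(\kappa)$. This proves (b).

For (a) and (c), the inequality $\psi(k)\le\log(1+\delta k)$ turns (4) into

$$\Delta_n(N,k)\ge\log\frac{N}{k+1/\delta}-\delta L .$$

The choice $\delta=1/L$ gives the lower bound in (a) for $N\ge3$; for $N=2$ that bound is trivial. The choice $\delta=(kL)^{-1/2}$ gives $\Delta_n(N,k)\ge\log(N/k)-2\sqrt{L/k}$. Together with Proposition 3, this proves (c).

Finally, $\Delta_n(N,k)\le\min\{\log\lceil N/k\rceil,\ \Delta_n(N,2)\}$. Part (b) with $k=2$ then gives the upper bound in (a). None of these bounds depends on $n$.

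Q.E.D. (*Theorem 1*)

**Example 1:** In two cases pairwise GUD does imply GUD.

First, suppose every $p_y$ is uniform on a set. Order the sets by volume and translate each one into the next. The result is a chain, so Lemma 1 applies.

Second, suppose some $p_z^*$ is strictly decreasing on $(0,\infty)$. Then the rank function of $p_z$ is unique a.e., and aligning each density with $p_z$ gives a common rank function.

These cases cover Example 4 of [6] and the finite subfamilies of Example 2 of [6], respectively. The models of Proposition 2 escape both, because each density has plateaus at many heights.

## 3. The Possible Sets of Unbiased MEE Estimators

Adding a constant to an estimator leaves its error entropy unchanged. If $EX=0$, the unbiased estimators form the space

$$\mathcal U=\Big\{g\in(\mathbb R^n)^N:\sum_yw_yg(y)=0\Big\}.$$

The non-uniqueness in [6] comes from a reflection symmetry in one example and from nested intervals in the other. The next theorem shows that the optimal set need have no structure beyond compactness.

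**Theorem 2:** Fix $n\ge1$, $N\ge2$ and a prior $w$ with positive entries. A set $\mathcal K\subset\mathcal U$ is the set of unbiased MEE estimators of some model with prior $w$ and $EX=0$ if and only if it is nonempty and compact. The densities can be chosen bounded and with finite moments of all orders. They can also be chosen so that the set of MEE estimators, modulo constants, is the same for all priors close enough to $w$.

**Proof of Theorem 2:** Necessity is Proposition 1(c).

For sufficiency, normalize estimators by $g(1)=0$, and let $\mathcal K_0=\{g-g(1):g\in\mathcal K\}$. It suffices to make $\mathcal K_0$ the set of normalized maximizers of $\Phi$. Subtracting a constant from $X$ then gives $EX=0$ without changing the maximizers.

*Step 1: confining the maximizers.* Put $d(g)=\max_{y<N}\|g(y+1)-g(y)\|_\infty$. Choose $c>0$ with $d\le c$ on $\mathcal K_0$, and let

$$\mathcal W=\{g:g(1)=0,\ d(g)<2c\}.$$

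Consider the model with uniform densities on the cubes $Q_y=[-cy,cy]^n$. By Lemma 1 and Proposition 1(a), for every positive prior its optimal set is $\{d\le c\}$. By Proposition 1(c), the supremum of its function $\Phi$ outside $\mathcal W$ is strictly below the maximum. By Proposition 1(b), every model close enough to it in $L^1$ therefore has all its normalized maximizers in $\mathcal W$.

*Step 2: penalizing one small neighborhood.* Let $\gamma\in\mathcal W\setminus\mathcal K_0$. Let $B_y$ be the open cube with center $\gamma(y)$ and half-side $r\le c$, and put

$$b(g)=\lambda\Big(\bigcap_y(B_y-g(y))\Big).$$

This function is positive near $\gamma$. For small $r$ it vanishes on $\mathcal K_0$.

Let $P_y=[-3cy,3cy]^n$, so that $B_y\subset P_y$. For $g\in\mathcal W$ the cubes $P_y-g(y)$ are nested. Give each $y$ four options, with signs:

$$P_y\ (+),\qquad B_y\ (+),\qquad\emptyset\ (-),\qquad P_y\setminus B_y\ (-).$$

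Let $\mathcal T$ be the collection of tuples $(A_1,\dots,A_N)$ of options whose signs have product $(-1)^{N+1}$. This is the usual parity device for hiding all interactions of order below $N$. We claim that for any $h_1,\dots,h_N>0$ and all $g\in\mathcal W$,

$$\sum_{A\in\mathcal T}\int\Psi\big((h_y1_{A_y}(x+g(y)))_y\big)\,dx=C_0-C_1b(g),\tag{18}$$

where $C_0$ and $C_1>0$ do not depend on $g$.

To see this, write the sum over $\mathcal T$ as half the sum over all $4^N$ tuples, plus $(-1)^{N+1}/2$ times the signed sum over all tuples.

Each point of $P_y$ lies in exactly two options, and each point outside $P_y$ lies in none. So the unsigned sum at $x$ depends only on which cubes $P_y-g(y)$ contain $x$. These cubes are nested, so its integral is constant on $\mathcal W$.

If $x+g(y)\notin B_y$ for some $y$, the signed sum at $x$ vanishes, because the options of that $y$ cancel in pairs. Otherwise it equals $2^ND$, where

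$$D=\sum_{\beta\in\{0,1\}^N}(-1)^{N-|\beta|}\Psi\big((\beta_yh_y)_y\big)=\int_{\prod_y[0,h_y]}\frac{(-1)^N(N-2)!}{(t_1+\dots+t_N)^{N-1}}\,dt .$$

Here the one-variable terms of $\Psi$ drop out since $N\ge2$, and the integrand is the $N$th derivative of $t\log t$ at $t_1+\dots+t_N$. So $D$ has sign $(-1)^N$. This proves (18) with $C_1=2^{N-1}|D|$.

*Step 3: assembling the model.* By the Lindelöf property there are functions $b_1,b_2,\dots$ as in Step 2, all vanishing on $\mathcal K_0$, such that at each point of $\mathcal W\setminus\mathcal K_0$ at least one is positive. Let $\mathcal T_1,\mathcal T_2,\dots$ be their collections of tuples.

List all pairs $(i,A)$ with $A\in\mathcal T_i$, in order of increasing $i$. Assign them the locations $x_{i,A}=\ell\,(11cN,0,\dots,0)$, $\ell=1,2,\dots$. For $\eta>0$ define

$$u_y=1_{Q_y}+\eta\sum_{i\ge1}2^{-i}\sum_{A\in\mathcal T_i}1_{A_y+x_{i,A}},\qquad p_y=\frac{u_y}{\int u_y}.$$

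These densities are bounded. Their heights decay geometrically while the locations grow linearly, so their entropies and all their moments are finite. As $\eta\to0$ they converge in $L^1$ to the densities of Step 1. Fix $\eta$ so small that all normalized maximizers lie in $\mathcal W$.

For $g\in\mathcal W$, pieces at different locations do not overlap. Put $h_y=w_y/\int u_y$. Homogeneity of $\Psi$ and (18) give

$$\Phi(g)=\int\Psi\big((h_y1_{Q_y}(x+g(y)))_y\big)\,dx+\text{const}-\eta C_1\sum_i2^{-i}b_i(g).$$

The first term is a positive multiple of the function $\Phi$ of Step 1 for some positive prior. It is therefore maximal at every point of $\mathcal K_0$. The last sum is zero on $\mathcal K_0$ and positive on $\mathcal W\setminus\mathcal K_0$. So the maximizers are exactly $\mathcal K_0$.

This calculation holds for every positive prior, and the confinement in Step 1 survives small changes of the prior. The last assertion follows.

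Q.E.D. (*Theorem 2*)

**Example 2:** Let $n=1$. For a binary observation, the unbiased MEE estimators can form a finite set of any positive size, a convergent sequence with its limit, or a Cantor set.

For $N=3$ they can form a circle, which no GUD model can achieve. Indeed, by Lemma 1(ii) and Proposition 1(a), the optimal set of a GUD model is defined by separate conditions on the differences $g(y)-g(y')$. If every point of a circle satisfies these conditions, so does its center.

## 4. Conclusion

We have examined the limits of the two results of [6] for an observation with $N$ values. The GUD hypothesis cannot be replaced by its restriction to small subfamilies. The worst-case price of checking only $k$ densities at a time is $\log\frac N{k+\log N}+O(1)$, and Theorem 1 gives it up to $o(1)$ for $k=o(N)$. When $k$ is proportional to $N$, we have determined it only up to a bounded error. For the unbiased MEE problem, every nonempty compact solution set occurs.

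Both constructions use highly multimodal densities. They leave open the corresponding questions under shape constraints such as log-concavity.
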